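# STRONG CONVERGENCE AND NOWHERE STRONG CONVERGENCE OF MANN'S ITERATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the pairs of closed convex sets $F\subset K$ in a real Hilbert space for which the projected Mann iteration, under the usual control condition, converges strongly for every finite family of non-self strict pseudo-contractions on $K$ with common fixed point set $F$. In separable spaces we obtain two all-or-nothing theorems. First, either $K$ is boundedly compact, and convergence is always strong, or $K$ has a firmly nonexpansive self-mapping with a unique fixed point such that every Mann sequence starting at any other point stays at a positive distance from it. Second, for $K$ equal to the whole space, either the affine hull of $F$ has finite codimension, and convergence is always strong, or $F$ is the set of minimizers of a convex function with Lipschitz gradient whose gradient flow, and gradient method with steps in $[0,1]$, stay at a positive distance from $F$ for every starting point outside $F$.

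2020 *Mathematics Subject Classification*: 47H09, 47H10, 47J26, 90C25.

*Key words and phrases*: Mann iteration, Strict pseudo-contraction, Strong convergence, Fejér monotonicity, Gradient flow.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $B$, and $K$ is a nonempty closed convex subset of $H$. We write $P_K$ for the metric projection onto $K$, $d(x,K)$ for the distance from $x$ to $K$, and $F(T)$ for the fixed point set of a mapping $T$. A mapping $T:K\to H$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in K. \tag{1.1}$$

The case $k=0$ is that of nonexpansive mappings, and $T$ is *firmly nonexpansive* if $2T-I$ is nonexpansive. A *Mann sequence* [12] of a self-mapping $T$, starting at $x$, is any sequence of the form

$$x_1=x,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad \alpha_n\in[0,1]. \tag{1.2}$$

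Weak convergence of (1.2) was studied by Reich [18] for nonexpansive mappings, and by Browder and Petryshyn [6] and Marino and Xu [13] for strict pseudo-contractions. Zhou [20] treated non-self mappings, and Acedo and Xu [1] treated finite families. Cho, Kang, Qin and Shang [8, Theorem 2.1] combined the two settings. We state their result in the form given by its proof, which rests on [18].

**Theorem A.** *Let $T_i:K\to H$ $(1\le i\le N)$ be $k_i$-strict pseudo-contractions with $F=\bigcap_iF(T_i)\neq\emptyset$. Let $\eta_i>0$, $\sum_i\eta_i=1$, $k=\max_ik_i$ and $S=kI+(1-k)\sum_i\eta_iT_i$. Then $P_KS$ is nonexpansive and $F(P_KS)=F$. If $\alpha_n\in[0,1]$ and $\sum_n\alpha_n(1-\alpha_n)=\infty$, then the sequence*

$$x_1\in K,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_KSx_n \tag{1.3}$$

*converges weakly to a point of $F$.*

To obtain strong convergence, the authors of [8] add a viscosity term to the iteration. There are two classical geometric situations in which no modification is needed: $K$ is compact (Rhoades [19]), or $F$ has an interior point (Moreau [16]).

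On the other hand, Genel and Lindenstrauss [9] found a Mann sequence that converges only weakly. Similar examples were given by Baillon [2] for gradient flows, by Güler [10] for the proximal point algorithm, and by Hundal [11] for alternating projections (see also [3, 14]). Recently, Bauschke and Tung [4, 5] showed that even the Cesàro means of firmly nonexpansive iterates may fail to converge strongly. To our knowledge, all these works establish the failure for specially constructed sets and starting points.

Two questions remain. For which $K$ and $F$ is a modification of (1.3) really needed? When it is needed, can one avoid it by choosing the starting point and the control sequence well?

Let $F\subset K$ be nonempty, closed and convex. We call the pair $(K,F)$ *strong* if (1.3) converges strongly for every choice of the data in Theorem A whose common fixed point set is $F$. A sequence $\{u_n\}$ in $H$ is *$F$-escaping* if

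$$u_n\rightharpoonup0,\qquad \inf_n\|u_n\|>0,\qquad \langle u_n,\cdot\rangle\to0\ \text{ uniformly on bounded subsets of }F.$$

This property is unchanged when $F$ is translated. Consider the following conditions:

**(E)** There are $p\in F$ and an $F$-escaping sequence with $p+u_n\in K$ for all $n$.

**(E′)** There is an $F$-escaping sequence with $F+u_n\subset K$ for all $n$.

The two conditions coincide if $F$ is a singleton or if $K=H$.

We answer the first question by proving that $(K,F)$ is strong if and only if (E) fails (Theorems 2.1 and 2.2). Our main result, Theorem 2.3, answers the second in the negative. If $K$ is separable and (E′) holds, then a single firmly nonexpansive mapping defeats *every* starting point in $K\setminus F$ and *every* control sequence in $[0,1]$. This gives a converse to Rhoades' theorem (Theorem 2.4) and the exact form of Moreau's theorem (Theorem 2.5).

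The construction moves points slowly along a chain of circular arcs. That mechanism belongs to the earlier examples [2, 9, 11], and the arcs are those of Hundal. The new ingredient is a sequence of convex sets that eventually forces every orbit onto the chain.

We need two elementary lemmas. A sequence $\{x_n\}$ is *Fejér monotone* with respect to $F$ if $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $z\in F$ and all $n$. Mann sequences of a nonexpansive mapping are Fejér monotone with respect to its fixed point set.

**Lemma 1.1.** *If $\{x_n\}$ is Fejér monotone with respect to a nonempty closed set $F$, then $d(x_n,F)$ is nonincreasing. If it tends to $0$, then $x_n\to q$ for some $q\in F$, and $\|x_n-q\|\le2d(x_n,F)$ for all $n$.*

*Proof.* The first assertion is immediate. The rest follows from $\|x_n-x_m\|\le2\|x_n-z\|$, valid for $m\ge n$ and $z\in F$. ∎

Let $Q_1\supset Q_2\supset\cdots$ be closed convex subsets of $H$ with nonempty intersection, and write $P_j=P_{Q_j}$. Given $\omega_j>0$ with $\sum_j\omega_j\le\frac12$, put

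$$T=I-\sum_{j=1}^\infty\omega_j(I-P_j),\qquad \varphi=\frac12\sum_{j=1}^\infty\omega_j\,d(\cdot,Q_j)^2. \tag{1.4}$$

We call such a mapping $T:H\to H$ a *projection average*.

**Lemma 1.2.** *Let $T$ and $\varphi$ be given by (1.4), and let $F=\bigcap_jQ_j$.*

(1) *$T$ is firmly nonexpansive and $F(T)=F$.*

(2) *$\varphi$ is convex, its set of minimizers is $F$, and $\nabla\varphi=I-T$ is $\frac12$-Lipschitz.*

(3) *If $x_1\notin F$ and $\sum_n\alpha_n<\infty$, then the sequence (1.2) satisfies $\inf_nd(x_n,F)>0$.*

*Proof.* The mapping $T$ is a convex combination of the firmly nonexpansive mappings $I,P_1,P_2,\dots$. For $z\in F$ we have $\langle x-Tx,x-z\rangle\ge\sum_j\omega_j\|x-P_jx\|^2$, which gives (1).

The gradient of $\frac12d(\cdot,Q_j)^2$ is the nonexpansive mapping $I-P_j$, and both series in (1.4) converge uniformly on bounded sets. This gives (2).

Finally, $\|x-Tx\|\le\frac12d(x,F)$. Hence $d(x_{n+1},F)\ge(1-\alpha_n/2)\,d(x_n,F)$, which gives (3). ∎

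## 2. Main Results

We begin with the positive half of the characterization.

**Theorem 2.1.** *Let $F\subset K$ be nonempty closed convex subsets of $H$. If* (E) *fails, then $(K,F)$ is strong.*

*Proof.* By Theorem A, the sequence (1.3) is Fejér monotone with respect to $F$ and converges weakly to some $p\in F$. Translate so that $p=0$. Then $\|x_n\|$ decreases to some $r$. Suppose that $r>0$, and put $\beta_n=\frac12(\|x_n\|^2-r^2)$, so that $\beta_n\to0$. Expanding $\|x_m-z\|^2\le\|x_n-z\|^2$ gives

$$\langle x_n-x_m,z\rangle\le\beta_n,\quad\forall m\ge n,\ z\in F. \tag{2.1}$$

Letting $m\to\infty$, we get $\sup_{z\in F}\langle x_n,z\rangle\le\beta_n$.

Suppose next that $\langle x_{m_j},z_j\rangle\le-c<0$ for some $m_j\to\infty$ and some bounded sequence $\{z_j\}$ in $F$. We may assume that $z_j\rightharpoonup z$. Then (2.1) yields $\langle x_n,z\rangle+c\le\beta_n$ for every $n$. This is impossible, since $x_n\rightharpoonup0$ and $\beta_n\to0$.

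Thus $\langle x_n,\cdot\rangle\to0$ uniformly on bounded subsets of $F$. So $\{x_n\}$ is an $F$-escaping sequence in $K$ and (E) holds, a contradiction. Hence $r=0$. ∎

For the negative results we first show that, with suitable weights, all Mann sequences of a projection average imitate the successive projections onto $Q_1,Q_2,\dots$. Put

$$U_j=I-\sum_{i\le j}\omega_i(I-P_i),$$

and let $W_j(x)$ be the set of all terms of all Mann sequences of $U_j$ starting at $x$.

**Lemma 2.1.** *Let $Q_1\supset Q_2\supset\cdots$ be closed convex sets containing $0$, and let $\varepsilon_1\ge\varepsilon_2\ge\cdots>0$. There are weights $\omega_j>0$ with $\sum_j\omega_j\le\frac12$ and integers $0=\tau_0<\tau_1<\cdots$ with the following property. Let $\{x_n\}$ be any Mann sequence of the mapping (1.4), starting at $x\in H$, with $\sum_n\alpha_n=\infty$. Put*

$$s_n=\sum_{l<n}\alpha_l,\qquad n_j=\min\{n:s_n\ge\tau_j\},\qquad y_j=x_{n_j}.$$

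*Then, for every $j\ge1$,*

$$\|y_j-P_jy_{j-1}\|\le\varepsilon_j\|x\|,\qquad d(y_j,W_j(x))\le\varepsilon_j\|x\|. \tag{2.2}$$

*More generally, $\|x_n-P_jy_{j-1}\|\le\varepsilon_j\|x\|$ whenever $n\le n_j$ and $s_n\ge\tau_j/j$.*

*Proof.* Let $\omega_1=\frac14$. Given $\omega_j$ and $\tau_{j-1}$, choose first an integer $\tau_j>j(\tau_{j-1}+1)$ and then $0<\omega_{j+1}\le\omega_j/2$ such that

$$\exp\bigl(-\omega_j(\tau_j/j-\tau_{j-1}-1)\bigr)\le\frac{\varepsilon_{j+1}}8,\qquad 2\omega_{j+1}(\tau_j+1)\le\frac{\varepsilon_{j+1}}8. \tag{2.3}$$

We have $\|x_n\|\le\|x\|$, $s_{n_j}\le\tau_j+1$ and $\|Tx_n-U_jx_n\|\le2\omega_{j+1}\|x\|$. Suppose that $w_{n+1}=(1-\alpha_n)w_n+\alpha_nU_jw_n$ for $n\ge a$. Since $U_j$ is nonexpansive,

$$\|x_n-w_n\|\le\|x_a-w_a\|+\frac{\varepsilon_{j+1}}8\|x\|,\qquad a\le n\le n_j. \tag{2.4}$$

We apply this with three choices of $w_a$.

First, $a=1$ and $w_1=x$ give the second inequality in (2.2).

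Second, take $a=n_{j-1}$ and $w_a=y_{j-1}$. The point $w_{n+1}$ is a convex combination of $w_n,P_1w_n,\dots,P_jw_n$, in which $P_jw_n$ has weight $\alpha_n\omega_j$. Since $P_jw_n$ is fixed by $P_1,\dots,P_j$, we obtain
$$d(w_{n+1},Q_j)\le\|w_{n+1}-P_jw_n\|\le(1-\alpha_n\omega_j)\,d(w_n,Q_j).$$
By (2.3) and (2.4),

$$d(y_j,Q_j)\le\frac{\varepsilon_{j+1}}4\|x\|. \tag{2.5}$$

This also holds for $j=0$ if we put $Q_0=H$ and $P_0=I$.

Third, take $a=n_{j-1}$ and $w_a=P_{j-1}y_{j-1}$, and let $w^*=P_jw_a$. The segment $[w_a,w^*]$ lies in $Q_{j-1}$, and $P_j$ equals $w^*$ on it. Hence $U_jw=w-\omega_j(w-w^*)$ on this segment, and
$$\|w_n-w^*\|\le e^{-\omega_j(s_n-s_a)}\|x\|.$$
Both $\|x_a-w_a\|$ and $\|w^*-P_jy_{j-1}\|$ are at most $d(y_{j-1},Q_{j-1})$. If $n\le n_j$ and $s_n\ge\tau_j/j$, then (2.3)–(2.5) give
$$\|x_n-P_jy_{j-1}\|\le\Bigl(\frac{\varepsilon_j}2+\frac{\varepsilon_{j+1}}4\Bigr)\|x\|\le\varepsilon_j\|x\|.$$
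The case $n=n_j$ is the first inequality in (2.2). ∎

We now construct the chain of arcs. Assume (E) or (E′). Translations and dilations conjugate projection averages to projection averages. So we may assume that $0\in F$, $u_n\in K$ and $\|u_n\|\ge2$. Put

$$N_m=2^{8^m},\qquad\delta_m=N_m^{-2}\qquad(m\ge0).$$

Thus $\delta_m=\delta_{m-1}^8$ and $N_m^{-1/2}=\delta_{m-1}^2$.

Fix points $a_m\in K$ with $\|a_m\|\le m$. If $K$ is separable, choose them dense in $K$. This can be done by inserting zeros into a dense sequence. Now select a subsequence $\{v_m\}$ of $\{u_n/\|u_n\|\}$ such that

$$|\langle v_m,z\rangle|\le\delta_m\quad\text{for all } z\in(F\cap2mB)\cup\{v_1,\dots,v_{m-1}\}\cup\{a_1,\dots,a_m\}. \tag{2.6}$$

By convexity $2v_m\in K$, and under (E′) we have $F+2v_m\subset K$.

Enumerate the pairs $(m,l)$, where $m\ge1$ and $-1\le l\le N_m$, in lexicographic order as $j=1,2,\dots$. We write $j=(m,l)$ and say that $j$ lies in *block* $m$. Define

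$$\gamma_{(m,-1)}=v_m,\qquad \gamma_{(m,l)}=\cos\frac{l\pi}{2N_m}\,v_m+\sin\frac{l\pi}{2N_m}\,v_{m+1}\quad(0\le l\le N_m),$$

$$\Gamma_j=\overline{\operatorname{conv}}\,\{0,\gamma_j,\gamma_{j+1},\dots\}.$$

Then $\gamma_{j+1}=\gamma_j$ unless $j=(m,l)$ with $0\le l<N_m$. Also $\gamma_j\rightharpoonup0$, and $|\|\gamma_j\|^2-1|\le\delta_m$ in block $m$.

The sets $\Gamma_j$ decrease, are weakly compact and lie in $K\cap2B$. In particular, each $F+\Gamma_j$ is closed and convex. Under (E′) it lies in $K$. By (2.6),

$$\langle b,v_m\rangle\ge-2\delta_m,\quad\forall b\in\Gamma_1. \tag{2.7}$$

Any sequence with $b_j\in\Gamma_j$ is weakly null, and $F$ is weakly closed. Therefore

$$d(x,F+\Gamma_j)\to0\quad\Longrightarrow\quad x\in F. \tag{2.8}$$

The next lemma restricts how close a strongly convergent orbit can come to the chain.

**Lemma 2.2.** *Let $R\ge1$ and $z\in F\cap RB$. Let $Q_j$ be closed convex sets such that $z+\Gamma_j\subset Q_j$ for every $j$, and*

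$$Q_j\subset F+\Gamma_j+\delta_mB\quad\text{whenever }j=(m,l),\ l\ge0.$$

*Let $\{y_j\}_{j\ge0}$ be a strongly convergent sequence in $RB$ with $\|y_j-P_jy_{j-1}\|\le R\delta_m$ for $j$ in block $m$. Then, for every $i$ in a block $m\ge R+2$,*

$$\|\xi\|\le\|y_i-z-\xi\|+M\delta_{m-1}^2,\quad\forall\xi\in\Gamma_i, \tag{2.9}$$

*where $M$ depends only on $R$.*

*Proof.* All implied constants in this proof depend only on $R$. We claim that, for $j$ in a block $n\ge R+2$,

$$\langle y_j-z,\gamma_j-\gamma_{j+1}\rangle\le O(\delta_n). \tag{2.10}$$

We may assume that $j=(n,l)$ with $0\le l<N_n$. Write $y_j=z'+b+e$, where $z'\in F$, $b\in\Gamma_j$ and $\|e\|\le(R+1)\delta_n$. Then $\|z'\|\le2R+3\le2n$. By (2.6), the vectors $z$, $z'$ and $e$ contribute $O(\delta_n)$ to (2.10).

It remains to bound $\langle\gamma_h,\gamma_j-\gamma_{j+1}\rangle$ for $h\ge j$. By (2.6), up to an error $O(\delta_n)$ we may compute this as if $v_n,v_{n+1},\dots$ were orthonormal. Put $\theta=\pi/(2N_n)$. In the orthonormal computation there are three cases.

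- If $h=j$, the value is $1-\cos\theta\le2\delta_n$.
- If $h=(n,l')$ with $l'>l$, it is $\cos((l'-l)\theta)-\cos((l'-l-1)\theta)\le0$.
- If $h$ lies in a later block, then $\gamma_h$ is a nonnegative combination of $v_{n+1},v_{n+2},\dots$. The coefficient of $v_{n+1}$ in $\gamma_j-\gamma_{j+1}$ is negative, so the value is at most $0$.

This proves (2.10).

Fix $h\ge i$. For $j\ge i$, put $g_j=\gamma_{\max\{j,h\}}$ and $D_j=\|y_j-z-g_j\|^2$. Let $j$ lie in block $n$. Since $z+g_{j+1}\in Q_{j+1}$,

$$\begin{aligned}
D_{j+1}&\le\|y_j-z-g_{j+1}\|^2+O(\delta_n)\\
&=D_j+\|g_{j+1}\|^2-\|g_j\|^2+2\langle y_j-z,g_j-g_{j+1}\rangle+O(\delta_n)\\
&\le D_j+O(\delta_n).
\end{aligned}$$

Here we used (2.10) if $j\ge h$, and $g_{j+1}=g_j$ if $j<h$. Block $n$ has $N_n+2$ indices, so the errors for all $j\ge i$ sum to $O(1/N_m)$.

Let $y=\lim_jy_j$. Since $g_j\rightharpoonup0$ and $\|g_j\|\to1$, we have $D_j\to\|y-z\|^2+1\ge1$. Hence $1\le D_i+O(1/N_m)$. Expanding $D_i$ gives

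$$2\langle y_i-z,\xi\rangle\le\|y_i-z\|^2+M^2/N_m$$

for $\xi=\gamma_h$, with $M$ depending only on $R$. The inequality also holds for $\xi=0$, and its left side is linear in $\xi$. So it holds on $\Gamma_i$. It is equivalent to $\|\xi\|^2\le\|y_i-z-\xi\|^2+M^2/N_m$, and taking square roots gives (2.9). ∎

**Theorem 2.2.** *Let $F\subset K$ be nonempty closed convex subsets of $H$. If* (E) *holds, then there are a projection average $T$ with $T(K)\subset K$ and $F(T)=F$, and a point $x\in K$, such that every Mann sequence of $T$ starting at $x$ satisfies $\inf_nd(x_n,F)>0$. Consequently, $(K,F)$ is strong if and only if* (E) *fails.*

*Proof.* Put $Q_j=K\cap(F+\Gamma_j)$. These sets decrease, $Q_j\supset F\cup\Gamma_j$, and $\bigcap_jQ_j=F$ by (2.8). Apply Lemma 2.1 with $\varepsilon_j=\delta_{m+1}$ for $j$ in block $m$. The resulting $T$ maps $K$ into $K$, and $F(T)=F$.

Let $M$ be the constant of Lemma 2.2 for $R=1$. Choose $m\ge3$ with $M\delta_{m-1}^2<\frac12$, and let $x=v_m$. By (2.6), $x\notin F$.

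Suppose that a Mann sequence starting at $x$ has $\inf_nd(x_n,F)=0$. By Lemmas 1.1 and 1.2, it converges strongly and $\sum_n\alpha_n=\infty$. Let $\{y_j\}$ be as in Lemma 2.1, and let $i=(m,0)$. Since $v_m\in Q_j$ for $j\le i$, (2.2) gives $\|y_i-v_m\|\le\sum_j\varepsilon_j<\frac12$. Now (2.9), with $z=0$ and $\xi=v_m$, gives $1<1$, a contradiction.

For the last assertion, take $N=1$, $T_1=T|_K$ and $k=0$ in (1.3). The iteration starting at $x$ converges weakly to a point of $F$, but not strongly. The converse is Theorem 2.1. ∎

To reach all starting points, we replace the sets $Q_j$ by neighborhoods of subsets of $K$. An orbit then depends on its starting point in a simple way.

**Lemma 2.3.** *Let $G$ be convex, $q\in H$ and $\rho>0$. Suppose that $Q_i=C_i+\rho_iB$ for $i\le j$, where $C_i$ is closed and convex, $q\in C_i\subset G$ and $\rho_i\ge\rho$. Then every $w\in W_j(x)$ can be written as $w=\lambda x+(1-\lambda)c$, with $\lambda\in[0,1]$, $c\in G$ and*

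$$\|c-q\|\le\|x-q\|,\qquad\|w-q\|\ge\lambda\|x-q\|,\qquad\|w-q\|\ge\min\{\|x-q\|,\rho\}.$$

*Proof.* We use induction along a Mann sequence of $U_j$. For $w=x$, take $\lambda=1$ and $c=q$. Suppose that the assertion holds for a term $w$, and let $w^+$ be the next term.

Each $P_iw$ lies on the segment $[w,P_{C_i}w]$. So $w^+=(1-\mu)w+\mu c'$, where $\mu\in[0,1]$ and $c'\in G$ is a convex combination of the points $P_{C_i}w$. Since $q\in C_i$,
$$\langle c'-q,w-q\rangle\ge0,\qquad\|c'-q\|\le\|w-q\|\le\|x-q\|.$$
Hence $\|w^+-q\|\ge(1-\mu)\|w-q\|$. The representation and the first two inequalities follow, with $\lambda^+=(1-\mu)\lambda$ and some $c^+\in[c,c']$.

For the third inequality, note that every $Q_i$ with $i\le j$ contains $q+\rho B$. If $\|w-q\|\le\rho$, then $w^+=w$. Otherwise $\|w^+-w\|\le\|w-q\|-\rho$, and so $\|w^+-q\|\ge\rho$. ∎

**Theorem 2.3.** *Let $F\subset K$ be nonempty closed convex subsets of $H$. Assume that $K$ is separable and that* (E′) *holds. Then there is a projection average $T=I-\nabla\varphi$, with $T(K)\subset K$ and $F(T)=F$, such that the following hold for every $x\in K\setminus F$:*

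(1) *For every sequence $\{\alpha_n\}$ in $[0,1]$, the Mann sequence (1.2) starting at $x$ satisfies $\inf_nd(x_n,F)>0$.*

(2) *The solution of $u'(t)=-\nabla\varphi(u(t))$, $u(0)=x$, satisfies $\inf_{t\ge0}d(u(t),F)>0$.*

(3) *The Cesàro means $\frac1n\sum_{l=0}^{n-1}T^lx$ do not converge strongly.*

*Proof.* **Step 1. Construction of $T$.** For $m\ge1$, define

$$G_m=K\cap\bigl(F+\Gamma_1+\operatorname{conv}\{0,a_1,\dots,a_m\}\bigr),$$

$$\Lambda_m=\{tv_m+e:\ 0\le t\le\delta_{m-1}/4,\ e\in H,\ \|e\|\le t/2\}.$$

The sets $G_m$ are closed, convex and increasing, and $G_m$ contains $F+\Gamma_1$ and $a_1,\dots,a_m$. The set $\Lambda_m$ is convex and weakly compact, and $0\in\Lambda_m\subset\frac38\delta_{m-1}B$. For $j=(m,l)$, put

$$C_j=\begin{cases}G_m\cap(F+\Gamma_j+\Lambda_m),&l=-1,\\ F+\Gamma_j,&l\ge0,\end{cases}\qquad\qquad Q_j=C_j+\delta_mB.$$

These sets are closed and convex, and $F+\Gamma_j\subset C_j\subset G_m$. The sets $Q_j$ decrease within each block. They also decrease from block $m-1$ to block $m$, because $\frac38\delta_{m-1}+\delta_m\le\delta_{m-1}$. By (2.8), $\bigcap_jQ_j=F$.

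Let $T$ be given by Lemma 2.1, with $\varepsilon_j=\delta_{m+1}$ for $j$ in block $m$. Then $F(T)=F$. For $w\in K$ we have $P_jw\in[w,P_{C_j}w]\subset K$, so $T(K)\subset K$.

Fix $x\in K\setminus F$. All three conclusions will follow from this assertion:

$(*)$ *If $\{y_j\}_{j\ge0}$ is Fejér monotone with respect to $F$, has $y_0=x$ and satisfies (2.2), then $\inf_jd(y_j,F)>0$.*

Suppose that $(*)$ fails. By Lemma 1.1, $y_j\to q\in F$ and $\|y_j-q\|\le2d(y_j,F)$. Write

$$i=(m,-1),\qquad\delta=\delta_{m-1},$$

and let $m\to\infty$. Implied constants may depend on $x$ and $q$, but not on $m$. Recall that $\delta_m=\delta^8$. We shall derive incompatible upper and lower bounds for $\|y_i-q\|$.

**Step 2. The upper bound.** By (2.2), $d(y_i,C_i)\le(1+\|x\|)\delta_m$. Hence

$$y_i=z+b+tv_m+e+O(\delta_m),$$

where $z\in F$, $b\in\Gamma_i$, $0\le t\le\delta/4$ and $\|e\|\le t/2$. Moreover, $\|z\|\le R:=2\|x\|+4$. Since $v_m\in\Gamma_i$, the point $\xi=(b+tv_m)/(1+t)$ belongs to $\Gamma_i$, and

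$$\|y_i-z-\xi\|\le t\|\xi\|+\frac t2+O(\delta_m). \tag{2.11}$$

By (2.7),

$$t\le\langle b+tv_m,v_m\rangle+2\delta_m\le(1+t)\|\xi\|+2\delta_m. \tag{2.12}$$

Lemma 2.2 applies with this $z$ and $R$. Combining (2.9), (2.11) and (2.12), we find

$$\|\xi\|\le\frac{1+3t}2\,\|\xi\|+O(\delta^2).$$

Since $t\le\frac1{16}$, it follows that $\|\xi\|=O(\delta^2)$. Then $t=O(\delta^2)$ by (2.12), and $\|y_i-z\|=O(\delta^2)$ by (2.11). Therefore

$$\|y_i-q\|\le2d(y_i,F)=O(\delta^2). \tag{2.13}$$

**Step 3. The lower bound.** The index $i-1$ lies in block $m-1$. By (2.2), there is $w\in W_{i-1}(x)$ with $\|y_{i-1}-w\|=O(\delta_m)$. Using (2.2) again,

$$\|y_i-P_iw\|=O(\delta_m). \tag{2.14}$$

Apply Lemma 2.3 with $G=G_m$ and $\rho=\delta$, and put $r=\|w-q\|$. Since $x\neq q$, for large $m$ we obtain

$$w=\lambda x+(1-\lambda)c,\qquad c\in G_m,\qquad\|c-q\|\le\|x-q\|,\qquad\lambda\le\frac r{\|x-q\|},\qquad r\ge\delta. \tag{2.15}$$

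We draw two consequences from (2.15).

First, write $c=z'+b'+a'$ with $z'\in F$, $b'\in\Gamma_1$ and $a'\in\operatorname{conv}\{0,a_1,\dots,a_m\}$. For large $m$, both $\|z'\|\le\|c\|+2+m$ and $\|q\|$ are at most $2m$. Thus (2.6) and (2.7) give $\langle c-q,v_m\rangle\ge-5\delta_m$. The vector $x-q$ is fixed and $v_m\rightharpoonup0$, so $\lambda\langle x-q,v_m\rangle=o(r)$. Since $\delta_m=o(r)$ as well,

$$\langle w-q,v_m\rangle\ge-o(r). \tag{2.16}$$

Second, let $a$ be a point of $\{a_1,\dots,a_m\}$ nearest to $x$. By density, $\|a-x\|\to0$. Hence

$$\tilde w:=\lambda a+(1-\lambda)c\in G_m,\qquad\|\tilde w-w\|=\lambda\|a-x\|=o(r). \tag{2.17}$$

Now put

$$\sigma=\frac\delta4,\qquad s=\frac\sigma{4r},\qquad\zeta=q+s(\tilde w-q)+\sigma v_m.$$

Both $s$ and $\sigma$ are at most $\frac1{16}$. So $\zeta$ is a convex combination of $q$, $\tilde w$ and $q+v_m$, and hence $\zeta\in G_m$. For large $m$ we have $s\|\tilde w-q\|\le\sigma/2$, so $\zeta\in q+\Lambda_m$. Thus $\zeta\in C_i\subset Q_i$, and $\|\zeta-q\|\le\frac32\sigma\le r$. By (2.16) and (2.17),

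$$\langle w-q,\zeta-q\rangle\ge sr^2(1-o(1))-\sigma\,o(r)=\Bigl(\frac14-o(1)\Bigr)\sigma r.$$

On the other hand, the projection inequality $\langle w-P_iw,\zeta-P_iw\rangle\le0$ implies

$$\langle w-q,\zeta-q\rangle\le\langle P_iw-q,(w-q)+(\zeta-q)\rangle\le2r\|P_iw-q\|.$$

The last two estimates and (2.14) give

$$\|y_i-q\|\ge\Bigl(\frac1{32}-o(1)\Bigr)\delta.$$

This contradicts (2.13) for large $m$, and $(*)$ is proved.

**Step 4. The three conclusions.** If $\sum_n\alpha_n<\infty$, then (1) follows from Lemma 1.2. Otherwise, apply $(*)$ to the subsequence $\{y_j\}$ of Lemma 2.1, and recall that $d(x_n,F)$ is nonincreasing.

For (2), the Mann sequence with $\alpha_n\equiv1/L$, where $L$ is a positive integer, is Euler's scheme with step $1/L$ for the equation $u'=Tu-u$. The right side is Lipschitz, so the point $y_j$ of Lemma 2.1 tends to $u(\tau_j)$ as $L\to\infty$. Fejér monotonicity and (2.2) pass to this limit. Hence $(*)$ applies to $\{u(\tau_j)\}$. Since $d(u(t),F)$ is nonincreasing, (2) follows.

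For (3), take $\alpha_n\equiv1$, so that $y_j=T^{\tau_j}x$. The last assertion of Lemma 2.1 gives $\|T^lx-y_j\|\le2\varepsilon_j\|x\|$ for $\tau_j/j\le l\le\tau_j$. Since the iterates are bounded,

$$\Bigl\|\frac1{\tau_j}\sum_{l=0}^{\tau_j-1}T^lx-y_j\Bigr\|\longrightarrow0.$$

By (1), the means cannot converge strongly to a point of $F$. But $\{T^lx\}$, and hence its means, converge weakly to a point of $F$, by Theorem A applied on $H$ to $2T-I$ with $\alpha_n\equiv\frac12$. So the means do not converge strongly. ∎

**Remark 2.1.** In Theorem 2.3, the Mann sequences converge weakly to a point of $F$ whenever $\sum_n\alpha_n=\infty$, and so does the flow, by Bruck's theorem [7]. The mapping $T$ is the nonexpansive gradient of the convex function $\frac12\|\cdot\|^2-\varphi$. By Moreau's characterization [15], it is therefore the proximal mapping of a proper lower semicontinuous convex function. Thus the phenomena found in [9], [2], [10] (with unit proximal parameter) and [4] occur together, at every starting point in $K\setminus F$.

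We now specialize to the two cases in which (E) and (E′) coincide. The set $K$ is *boundedly compact* if its closed bounded subsets are compact.

**Theorem 2.4.** *Let $K$ be a nonempty separable closed convex subset of $H$.*

(1) *If $K$ is boundedly compact, then the convergence in Theorem A is always strong.*

(2) *If $K$ is not boundedly compact, then there is a firmly nonexpansive $T:K\to K$ with a unique fixed point $p$ such that every Mann sequence of $T$ with $x_1\neq p$ satisfies $\inf_n\|x_n-p\|>0$. The point $p$ may be prescribed to be the weak limit of any sequence in $K$ that converges weakly but not strongly.*

*Proof.* Part (1) follows from Theorem A and compactness. In case (2), some sequence in $K$ converges weakly, but not strongly, to a point $p\in K$. Any such sequence has a subsequence $\{p+u_n\}$ with $\inf_n\|u_n\|>0$. Then (E′) holds for $F=\{p\}$, and Theorem 2.3 applies. ∎

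**Remark 2.2.** The mapping in Theorem 2.4(2) is a $k$-strict pseudo-contraction for every $k\in[0,1)$. Removing the viscosity term from the algorithm of [8, Theorem 2.2] leaves
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_K\bigl(\mu_nx_n+(1-\mu_n)Tx_n\bigr),\qquad\beta_n,\mu_n\in[0,1].$$
For a self-mapping this is a Mann sequence. So, on a separable domain that is not boundedly compact, no choice of the remaining parameters or of a starting point other than the solution can replace that term.

In the next theorem the affine hull is the algebraic one. No closure is taken.

**Theorem 2.5.** *Let $F$ be a nonempty closed convex subset of $H$.*

(1) *If the affine hull of $F$ has finite codimension, then $(K,F)$ is strong for every closed convex $K\supset F$.*

(2) *If it has infinite codimension, then $(H,F)$ is not strong. If moreover $H$ is separable, there is a convex function $\varphi:H\to\mathbb R$, with $\frac12$-Lipschitz gradient and set of minimizers $F$, such that conclusions* (1)–(3) *of Theorem 2.3 hold for $T=I-\nabla\varphi$ and every $x\in H\setminus F$.*

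*Proof.* Assume that $0\in F$, and put

$$V=(F\cap B)-(F\cap B),\qquad h(u)=\max_{v\in V}\langle u,v\rangle.$$

The set $V$ is convex, symmetric and weakly compact, and the affine hull of $F$ is $Y=\bigcup_nnV$. Since $F\cap RB\subset R(F\cap B)$ for $R\ge1$, a weakly null sequence with $\inf_n\|u_n\|>0$ is $F$-escaping exactly when $h(u_n)\to0$.

Suppose that $H=Y+E$ with $\dim E<\infty$. By Baire's theorem, the closed convex symmetric set $V+(E\cap B)$ contains $cB$ for some $c>0$. Hence $c\|u\|\le h(u)+\|P_Eu\|$ for all $u$. So no $F$-escaping sequence exists, and (1) follows from Theorem 2.1.

Suppose now that $Y$ has infinite codimension. Let $E$ be a finite-dimensional subspace and let $c>0$. If $h(u)\ge c$ for all unit vectors $u\perp E$, then the separation theorem gives $P_{E^\perp}V\supset cB\cap E^\perp$. This implies $Y+E=H$, which is false. We can therefore choose inductively an orthonormal sequence $\{u_n\}$ with $h(u_n)<1/n$. It is $F$-escaping, so (E′) holds with $K=H$. Part (2) follows from Theorems 2.2 and 2.3 and Lemma 1.2. ∎

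**Remark 2.3.** Theorem 2.5 identifies what is needed in place of the interior point in [16]. In $L^2[0,1]$, the sets $\{x:x\ge0\}$ and $\{x:0\le x\le1\}$ both have empty interior and dense linear span. The first falls under part (1). The second has affine hull $L^\infty[0,1]$ and falls under part (2).

Finally, Pierra's product space device [17] transfers the result to alternating projections.

**Theorem 2.6.** *Every separable infinite-dimensional real Hilbert space contains a closed subspace $D$ and a closed convex set $A$, with $A\cap D=\{0\}$, such that*

$$(P_DP_A)^nx\rightharpoonup0\quad\text{and}\quad\inf_n\|(P_DP_A)^nx\|>0,\qquad\forall x\in D\setminus\{0\}.$$

*Proof.* All such spaces are isometric, so it suffices to treat one of them. Let $T$ be the projection average of Theorem 2.3 for $K=H=\ell^2$ and $F=\{0\}$. Put $\omega_0=1-\sum_{j\ge1}\omega_j$. Consider the Hilbert space of sequences $(x_j)_{j\ge0}$ in $H$ with squared norm $\sum_j\omega_j\|x_j\|^2<\infty$.

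Let $D$ be the subspace of constant sequences, identified isometrically with $H$, and let $A=\{(x_j):x_j\in Q_j\text{ for all }j\ge1\}$. Then $A\cap D=\{0\}$. The projection $P_A$ acts coordinatewise, and $P_D$ takes the weighted mean of the coordinates. Hence $P_DP_A=T$ on $D$, and the result follows from Theorem 2.3 and Remark 2.1. ∎

**Remark 2.4.** The characterization in Theorem 2.2 holds in every real Hilbert space. Failure at all starting points has been proved only for separable $K$ and under (E′). We do not claim it for every pair satisfying (E).
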